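# The Energy Cost of Private Choices in Noisy Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

*Abstract* — Guo, Wong and Liu found the minimum-energy open-loop controls with which several agents steer a noise-free linear system to a target determined by their private choices. Their theorem requires a compatible target matrix and controllability by each agent. We consider jointly controllable systems with white noise in every input direction, and optimize over all causal nonlinear strategies of linear growth, including those that signal through the plant. We measure the excess cost over full information, in the limit of an infinite terminal penalty. For compatible targets, separately observable actuators with equal noise levels, and proportional Gramians, we solve the problem exactly. The optimal law is the formula of Guo, Wong and Liu evaluated at the current state and the current posterior, and the excess cost is a weighted sum of Shannon entropies. Without proportional Gramians we obtain two-sided bounds, which meet in the small-noise limit for binary choices or scalar targets. For arbitrary target matrices we bound the excess cost above and below in terms of information complexity. For actuators as above, these bounds differ by at most twice the noise intensity times the entropy of the target.

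## I. Introduction

In a choice-based control system each agent privately selects one of finitely many options, and the team must reach a target that depends on all the selections. Wong [2] and Wong and Baillieul [3] introduced such systems and raised the question of how control energy is related to the information that the agents exchange.

For linear systems, Guo, Wong and Liu [1] settled the case in which no information is exchanged. Their Theorem 1 gives the optimal open-loop controls for a noise-free plant that each agent can control alone. The target matrix must be *compatible*, that is, a sum of one term per agent. To handle disturbances they rewrote these controls in feedback form, and observed that the resulting law blows up at the terminal time because it ignores the information in the trajectory.

Later work makes use of that information. Liu, Wong and Guo [4] designed suboptimal controllers that estimate the other agent's choice in a disturbed system. Liu and Wong [5] studied control actions as signals in choice-based linear systems. Chen and Gündüz computed the capacity of a controlled plant used as a channel [6]. In [7] they treated a discrete-time problem in which only a leader knows a Gaussian target, and optimized the signaling power within a linear scheme. Optimality among all strategies is a harder question, because the information pattern is nonclassical [8]. To our knowledge, neither an optimal strategy nor a matching lower bound was known for noisy choice-based systems.

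In this paper we study the excess cost $\Delta$ of private choices over public ones, in the limit of an infinite terminal penalty. The choices are independent, with arbitrary distributions. We assume joint controllability and noise in every input direction, and obtain three results.

1. Suppose that the actuators are separately observable and have noise intensity $\sigma^2$, that agent $l$ owns a fixed fraction $\beta_l$ of the controllability Gramian, and that $H=\sum_l h_l$ is compatible. Then
$$\Delta=2\sigma^2\sum_l(1-\beta_l)\operatorname{Ent}(h_l),$$
and an explicit feedback law attains this value. We give bounds and small-noise asymptotics when the fractions are not fixed.
2. For every target matrix, $\Delta$ is bounded on both sides in terms of the information complexity $\operatorname{IC}(H)$. For the actuators just described,
$$\operatorname{IC}(H)-\operatorname{Ent}(H)\le \Delta/(2\sigma^2)\le \operatorname{IC}(H).$$
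3. If the noise enters through the actuators and these cannot be told apart, there is a further lower bound. For a scalar plant with $L$ equal gains and a compatible target, it determines $\Delta$ up to the factor $1-1/L$.

The proofs use several known ideas. Conditioning on the common observations is standard in team theory [9], and feedback on the gap between a private value and its public estimate appears in Kyle's model [10]. The relation between energy and information is due to Duncan [11] and to Kadota, Zakai and Ziv [12]. It does not determine $\Delta$ by itself, because an input that signals also does useful work on the plant. Our lower bounds quantify how much can be saved in this way.

Section II contains an example and the problem formulation. Section III treats compatible targets, Section IV general targets, and Section V shared actuators. Section VI concludes.

## II. Motivation example and problem formulation

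### *A. Motivation Example*

Consider a disturbed version of the rendezvous problem in [1]. Alice and Bob move according to $\ddot x_l=u_l+\sigma\dot w_l$, $l=1,2$, and each sees both trajectories. Each makes a uniform binary choice. At time $T$ their relative velocity should vanish, and $x_1-x_2$ should equal the selected entry of one of the matrices
$$H^{\rm a}=\begin{bmatrix}5&0\\0&-5\end{bmatrix},\qquad H^{\rm b}=\begin{bmatrix}5&0\\0&0\end{bmatrix}.$$
We will see that privacy of the choices costs exactly $2\sigma^2\ln2$ for $H^{\rm a}$. The matrix $H^{\rm b}$ cannot be realized by open-loop controls even without noise. With signaling, its excess cost lies between $0.94\sigma^2$ and $1.89\sigma^2$.

### *B. Problem Setup*

Consider the system
$$dx=\Big(Ax+\sum_{l=1}^LB_lu_l\Big)dt+G\,dw,\qquad x(0)=x_0, \tag{1}$$
where $w$ is a standard Brownian motion and each $B_l\ne0$. Put $B=[B_1\ \cdots\ B_L]$. Agent $l$ has a choice $\theta_l\in\{1,\dots,N_l\}$ with a law $p_l$ of full support. The choices are independent of each other and of $w$. We write $N=\prod_lN_l$, and $\theta_{-l}$ for the choices other than $\theta_l$.

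The output $Cx(T)\in\mathbb R^q$ should equal $H=H(\theta)$, which we assume is not constant. In [1], $C=I$ and the choices are uniform. By [1, Proposition 1], the target is compatible exactly when it has the form $H=\sum_lh_l(\theta_l)$. Define
$$M(t)=Ce^{A(T-t)},\qquad W_l(t)=\int_t^TMB_lB_l^\top M^\top ds,\qquad W=\sum_lW_l .$$

**Assumption 1.** $W(0)$ is invertible.

By analyticity, the integral of $MBB^\top M^\top$ over every nondegenerate interval is then positive definite. For comparison with our results, we first put the open-loop solution in closed form. A superscript $+$ on a matrix denotes the pseudoinverse.

**Proposition 1.** Let $G=0$, let Assumption 1 hold, and let $u_l$ depend only on $t$ and $\theta_l$. Then $Cx(T)=H$ is achievable if and only if $H=\sum_lh_l$ with $h_l-Eh_l\in\operatorname{im}W_l(0)$ for all $l$. The unique controls of least mean energy are
$$u_l(t)=B_l^\top M(t)^\top\Big[W(0)^{-1}\big(EH-M(0)x_0\big)+W_l(0)^+\big(h_l-Eh_l\big)\Big].\tag{2}$$

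*Proof:* The terminal output is $M(0)x_0+\sum_l\int MB_lu_l\,dt$, so $H$ must be compatible. Taking expectations, and then expectations given $\theta_l$, shows that the constraint is equivalent to
$$\int MB\,Eu\,dt=EH-M(0)x_0,\qquad \int MB_l(u_l-Eu_l)\,dt=h_l-Eh_l\quad\text{for all } l.$$
The energy is $\int|Eu|^2dt+\sum_lE\int|u_l-Eu_l|^2dt$. These are separate least-norm problems, and their solutions give (2). □

By uniqueness, (2) is the control of [1, Theorem 1] under the hypotheses of that theorem. From now on we assume that no input is free of noise.

**Assumption 2.** $\operatorname{im}B\subseteq\operatorname{im}G$.

A *strategy* specifies each $u_l(t)$ as a progressively measurable function of $\theta_l$ and the path of $x$, with $|u_l(t)|\le c(1+\sup_{s\le t}|x(s)|)$ for some $c$. By Girsanov's theorem, (1) then has a weak solution that is unique in law [13, Secs. 3.5 and 5.3]. As in [1, Section V], the cost is
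$$J_f=E\Big[\int_0^T|u|^2dt+f\,|Cx(T)-H|^2\Big].$$
Let $V_f$ be its infimum, and let $V_f^c$ be its infimum when every agent knows all of $\theta$. We study
$$\Delta_f=V_f-V_f^c,\qquad \Delta^-=\liminf_{f\to\infty}\Delta_f,\qquad\Delta^+=\limsup_{f\to\infty}\Delta_f .$$
The subtraction removes the cost of rejecting the noise, which diverges as $f\to\infty$. A statement about $\Delta$ is asserted for both $\Delta^-$ and $\Delta^+$.

Define the gains
$$K^f=B^\top M^\top(W+I/f)^{-1},\qquad K=B^\top M^\top W^{-1},$$
and let $K_l^f$ and $K_l$ be their block rows. As $f\to\infty$, $K^f\to K$ uniformly on $[0,\tau]$ for every $\tau<T$.

**Proposition 2.** Every strategy satisfies
$$J_f-V_f^c=E\int_0^T|u-K^f(H-Mx)|^2dt.\tag{3}$$
Consequently,
$$\Delta_f=\inf_vE\int_0^T|v-K^fH|^2dt,\qquad dZ=Bv\,dt+G\,dw,\quad Z(0)=0,\tag{4}$$
where $v_l$ ranges over causal functions of $(\theta_l,Z)$ of linear growth.

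*Proof:* Put $R=(W+I/f)^{-1}$ and $e=H-Mx$. Then $\dot R=K^{f\top}K^f$, $R(T)=fI$, and $de=-MBu\,dt-MG\,dw$. Itô's formula for $e^\top Re$ gives
$$J_f=E\,e(0)^\top R(0)e(0)+\int_0^T\operatorname{tr}(RMGG^\top M^\top)\,dt+E\int_0^T|u-K^fe|^2dt.$$
Fully informed agents can make the last term zero, which proves (3). Now set $v=u+K^fMx$ and $Z(t)=x(t)-x_0-\int_0^t(A-BK^fM)x\,ds$. The map $x\mapsto Z$ and its inverse are causal, affine and of linear growth. This gives (4). □

Identity (3) also gives a meaning to the case $f=\infty$. For a strategy on $[0,T)$ that is admissible on each $[0,\tau]$, we call $E\int_0^T|u-K(H-Mx)|^2dt$ its *excess energy*.

For $\tau<T$ let
$$D_\tau(v)=E\int_0^\tau|v-KH|^2dt,\qquad D_\tau^*=\inf_vD_\tau(v).$$
The class of $v$ in (4) does not depend on $f$. Minkowski's inequality therefore gives
$$\Delta^-\ge D_\tau^*\quad\text{for every }\tau<T.\tag{5}$$
The substitution in Proposition 2, with $K$ in place of $K^f$, shows that every excess energy is also at least $D^*_\tau$.

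### *C. Information Carried by the Inputs*

Define the noise levels
$$\sigma=1/\|G^+B\|,\qquad s_l=1/\|G^+B_l\|\ge\sigma.$$
Then $GG^\top=\sigma^2BB^\top+G_0G_0^\top$ for some $G_0$. Without changing the law of $(\theta,Z)$, we may write
$$Z=BY+G_0w'',\qquad dY_l=v_l\,dt+\sigma\,dw_l',$$
with independent standard Brownian motions $w'$ and $w''$. We omit $w''$ if $G_0=0$.

Let $\mathcal Y_t$ be generated by $Y$ and $w''$ up to time $t$. A hat denotes conditional expectation given $\mathcal Y_t$. The symbols $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ denote traces of conditional covariance matrices. Entropy, written $\operatorname{Ent}$, and mutual information are in nats. We use three standard facts about a white Gaussian channel with feedback [11], [12], [14].

- **(F1)** The likelihood of $\theta$ is $\exp\big(\sigma^{-2}\int v\cdot dY-\frac12\sigma^{-2}\int|v|^2dt\big)$. The relative entropy of the observation law given $\theta$, with respect to the law in which $Y$ has a deterministic drift $g$, is $\frac12\sigma^{-2}E[\int|v-g|^2dt\mid\theta]$.
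- **(F2)** $2\sigma^2I(\theta;\mathcal Y_\tau)=E\int_0^\tau\operatorname{Var}_tv\,dt$.
- **(F3)** The posterior satisfies $d\pi(\theta)=\sigma^{-1}\pi(\theta)(v(\theta)-\hat v)\cdot d\nu$, where $\nu$ is a standard $\mathcal Y_t$-Brownian motion.

Since $v_l$ depends on $\theta$ only through $\theta_l$, the likelihood factors over the agents. Hence **the choices remain independent given $\mathcal Y_t$**. Applying (F2) conditionally on $\theta_{-l}$ gives
$$E\int_0^\tau\operatorname{Var}_tv_l\,dt=2\sigma^2I(\theta_l;\mathcal Y_\tau\mid\theta_{-l})=2\sigma^2I(\theta_l;\mathcal Y_\tau).\tag{6}$$

We next show that a strategy of bounded cost must disclose the target. Put
$$Q_\tau=\int_0^\tau K^\top K\,dt=W(\tau)^{-1}-W(0)^{-1}\succ0 .$$
Let $\Gamma(\tau)$ be the minimum of $d^\top Q_\tau d$ over differences $d$ of distinct values of $H$. Then $\Gamma(\tau)>0$ for $\tau>0$, and $\Gamma(\tau)\to\infty$ as $\tau\uparrow T$.

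**Proposition 3.** For $0<\tau<T$, the estimate $\tilde H_\tau=Q_\tau^{-1}\int_0^\tau K^\top dY$ satisfies
$$E\,|Q_\tau^{1/2}(\tilde H_\tau-H)|^2\le2D_\tau(v)+2q\sigma^2.\tag{7}$$
Hence $H$ can be guessed from $\tilde H_\tau$ with error probability at most
$$\varepsilon=8\big(D_\tau(v)+q\sigma^2\big)/\Gamma(\tau).\tag{8}$$

*Proof:* We have
$$Q_\tau^{1/2}(\tilde H_\tau-H)=Q_\tau^{-1/2}\int_0^\tau K^\top(v-KH)\,dt+\sigma Q_\tau^{-1/2}\int_0^\tau K^\top dw'.$$
The operator $g\mapsto Q_\tau^{-1/2}\int_0^\tau K^\top g\,dt$ has norm one on $L^2$, and the last term has covariance $\sigma^2I$. This proves (7). Round $\tilde H_\tau$ to a nearest value of $H$ in the $Q_\tau$-norm. An error requires squared distance at least $\Gamma(\tau)/4$ from $H$, so Markov's inequality gives (8). □

We use Fano's inequality in the following form. There is a nondecreasing function $\phi$, depending only on $N$ and with $\phi(0+)=0$, such that a variable with at most $N$ values that can be guessed with error at most $\varepsilon$ has conditional entropy at most $\phi(\varepsilon)$.

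## III. Optimal target-achieving feedback laws

This section concerns systems whose actuators are separately observable.

**Assumption 3.** $G=\sigma B$ with $\sigma>0$, and $B$ has full column rank.

This implies Assumption 2 and $s_l=\sigma$, and the agents can recover $Y=B^+Z$. It holds in the example of Section II-A. It also covers every system of [1] once the disturbed inputs $\int u_l\,dt+\sigma w_l$ are visible to the agents. One appends these to the state and leaves the output unchanged, which does not alter $W_l$ or $K$.

For $d\ne0$, define the *share* of agent $l$ by
$$\rho_l(t,d)=|K_l(t)d|^2/|K(t)d|^2\in[0,1].$$
This is a bounded ratio of analytic functions whose denominator is not identically zero. It therefore extends continuously to $[0,T)$. Let $\rho_l^-(\tau)$ and $\rho_l^+(\tau)$ be its infimum and supremum over $t\in[0,\tau]\cap[0,T)$ and over differences $d$ of distinct values of $h_l$. Set both to zero if $h_l$ is constant.

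**Theorem 1.** Let Assumptions 1 and 3 hold, and let $H=\sum_lh_l(\theta_l)$.

**(a)** Suppose that $W_l(t)=\beta_lW(t)$ for all $l$ and $t$, with constants $\beta_l>0$. Then
$$\lim_{f\to\infty}\Delta_f=2\sigma^2\sum_l(1-\beta_l)\operatorname{Ent}(h_l).\tag{9}$$
The right side is also the minimum excess energy over all strategies on $[0,T)$. It is attained by
$$u_l(t)=B_l^\top M(t)^\top\Big[W(t)^{-1}\big(\hat H(t)-M(t)x(t)\big)+W_l(t)^{-1}\big(h_l-\hat h_l(t)\big)\Big],\tag{10}$$
under which $M(t)x(t)\to H$ in mean square as $t\uparrow T$. If $W$ and $W_l$ are replaced by $W+I/f$ and $\beta_l(W+I/f)$, this law satisfies $J_f-V_f\to0$.

**(b)** For arbitrary Gramians,
$$\sum_l\big(1-\rho_l^+(T)\big)\operatorname{Ent}(h_l)\le\frac{\Delta}{2\sigma^2}\le\sum_l\big(1-\rho_l^-(T)\big)\operatorname{Ent}(h_l).\tag{11}$$

**(c)** As $\sigma\to0$ with the other data fixed, (11) holds up to $o(1)$ with $\rho_l^\pm(0)$ in place of $\rho_l^\pm(T)$. In particular, suppose that the values of each $h_l$ lie on a line with direction $d_l$, as they do for binary choices or scalar targets. Then
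$$\Delta=2\sigma^2\sum_l\big(1-\rho_l(0,d_l)\big)\operatorname{Ent}(h_l)+o(\sigma^2).$$

*Proof.* Let $\iota_l$ embed the input space of agent $l$ in the joint input space. The terms of $v-KH=\sum_l(\iota_lv_l-Kh_l)$ are independent given $\mathcal Y_t$. Hence
$$E\big[|v-KH|^2\mid\mathcal Y_t\big]=|\hat v-K\hat H|^2+\sum_l\operatorname{Var}_t(\iota_lv_l-Kh_l),\tag{12}$$
where
$$\operatorname{Var}_t(\iota_lv_l-Kh_l)=\operatorname{Var}_tv_l-2\operatorname{Cov}_t(v_l,K_lh_l)+\operatorname{Var}_t(Kh_l).\tag{13}$$
Both identities also hold with $K^f$. A variance is half the mean squared distance between two independent copies. Therefore, for $t\le\tau$,
$$\rho_l^-(\tau)\operatorname{Var}_t(Kh_l)\le\operatorname{Var}_t(K_lh_l)\le\rho_l^+(\tau)\operatorname{Var}_t(Kh_l).\tag{14}$$

*Step 1: a family of strategies.* For each value $y$ of $h_l$, choose a deterministic piecewise $C^1$ signal $a_l(t,y)$ in the input space of agent $l$. Writing $a_l=a_l(t,h_l)$, consider
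$$v_l=a_l+c_l,\qquad c_l=K_l^f\hat H-\hat a_l.\tag{15}$$
To define this without circularity, compute the hats from the product of the distributions
$$\pi_l(t,i)\propto p_l(i)\exp\Big(\sigma^{-2}\!\int_0^ta_l(s,h_l(i))\cdot(dY_l-c_l\,ds)-\tfrac12\sigma^{-2}\!\int_0^t|a_l(s,h_l(i))|^2ds\Big).\tag{16}$$
The integrals against $dY_l$ are defined pathwise by integration by parts. The exponents then solve an integral equation with bounded Lipschitz drift. Its unique solution makes $v_l$ a bounded causal function of $(\theta_l,Y)$. The exponent in (16) differs from the $l$th log-likelihood term in (F1) by a quantity independent of $i$, so (16) is the true posterior.

For this strategy $\hat v=K^f\hat H$, so its cost in (4) is
$$\sum_lE\int_0^T\operatorname{Var}_t(\iota_la_l-K^fh_l)\,dt.\tag{17}$$
The observations depend on $\theta_l$ only through $h_l$. Thus (6) gives
$$E\int_s^T\operatorname{Var}_ta_l\,dt\le2\sigma^2\operatorname{Ent}(h_l\mid\mathcal Y_s),\qquad 0\le s<T.\tag{18}$$

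*Step 2: upper bound.* Fix $\tau\in(0,T)$. If $\rho=\rho_l^-(\tau)>0$, take $a_l(t,y)=K_l(t)y/\rho$ on $[0,\tau]$. By (13) and (14),
$$\operatorname{Var}_t(\iota_la_l-Kh_l)\le(1-2\rho+\rho)\operatorname{Var}_ta_l=(1-\rho)\operatorname{Var}_ta_l.\tag{19}$$
Replacing $K$ by $K^f$ on the left changes it by $o(1)$ as $f\to\infty$, uniformly in $t\le\tau$ and in the posterior.

For all remaining pairs $(l,t)$, take $a_l(t,y)=\lambda e_l(y)$, where $e_l$ is a fixed injection from the values of $h_l$ into the input space. Since $K^f$ is bounded, $\operatorname{Var}_t(K^fh_l)\le(C_f/\lambda)^2\operatorname{Var}_ta_l$ for some constant $C_f$. The corresponding integrand in (17) is at most $(1+C_f/\lambda)^2\operatorname{Var}_ta_l$.

If $\rho>0$, the process $Y_l-\int c_l\,dt=\int\rho^{-1}K_lh_l\,dt+\sigma w_l'$ is observed on $[0,\tau]$. Two distinct drifts of this process have squared $L^2$ distance at least $\Gamma(\tau)/\rho\ge\Gamma(\tau)$. The union bound for maximum-likelihood detection and Fano's inequality give
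$$\operatorname{Ent}(h_l\mid\mathcal Y_\tau)\le\phi\big(Ne^{-\Gamma(\tau)/8\sigma^2}\big).$$
Use (18) with $s=0$ and $s=\tau$, and let first $\lambda\to\infty$ and then $f\to\infty$. We obtain
$$\frac{\Delta^+}{2\sigma^2}\le\sum_l\big(1-\rho_l^-(\tau)\big)\operatorname{Ent}(h_l)+L\,\phi\big(Ne^{-\Gamma(\tau)/8\sigma^2}\big).\tag{20}$$
Using the signals $\lambda e_l$ for all agents at all times also shows that $\Delta^+\le2\sigma^2\ln N$.

*Step 3: lower bound.* Let $v$ be any strategy, and put $a^2=\operatorname{Var}_tv_l$ and $b^2=\operatorname{Var}_t(Kh_l)$. By (14) and the Cauchy–Schwarz inequality, (13) is at least
$$a^2-2\sqrt{\rho_l^+(\tau)}\,ab+b^2\ge\big(1-\rho_l^+(\tau)\big)a^2.$$
By Proposition 3,
$$I(\theta_l;\mathcal Y_\tau\mid\theta_{-l})\ge\operatorname{Ent}(H\mid\theta_{-l})-\operatorname{Ent}(H\mid\mathcal Y_\tau)\ge\operatorname{Ent}(h_l)-\phi(\varepsilon).$$
Since $D^*_\tau\le\Delta^-\le2\sigma^2\ln N$, it suffices to consider strategies with $D_\tau(v)\le\sigma^2(2\ln N+1)$. For these, $\varepsilon\le c_0\sigma^2/\Gamma(\tau)$ with $c_0=8(2\ln N+1+q)$. Combining these estimates with (6) and (12) yields
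$$\frac{D_\tau^*}{2\sigma^2}\ge\sum_l\big(1-\rho_l^+(\tau)\big)\operatorname{Ent}(h_l)-L\,\phi\big(c_0\sigma^2/\Gamma(\tau)\big).\tag{21}$$

Letting $\tau\uparrow T$ in (5), (20) and (21) proves (b). The shares and $\Gamma$ do not depend on $\sigma$, so letting first $\sigma\to0$ and then $\tau\downarrow0$ proves (c).

*Step 4: proportional Gramians.* Differentiating $W_l=\beta_lW$ gives $K_l^\top K_l=\beta_lK^\top K$, and likewise for $K^f$. All shares of agent $l$ therefore equal $\beta_l$, and (9) follows from (b).

The law (10) is (15) with $K$ in place of $K^f$ and $a_l=K_lh_l/\beta_l$. Equality holds in (19), so by (6) and (12) its excess energy is at most the right side of (9). By (21), no strategy has smaller excess energy.

The same computation with $a_l=K^f_lh_l/\beta_l$ bounds $J_f-V_f^c$ by the right side of (9). Since $\Delta_f$ tends to that number, $J_f-V_f\to0$.

Finally, with $v=u+KMx$, Itô's formula gives $d(W^{-1}Mx)=K^\top dY$. Hence
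$$M(\tau)x(\tau)-H=W(\tau)\Big[W(0)^{-1}\big(M(0)x_0-H\big)+Q_\tau(\tilde H_\tau-H)\Big].$$
We have $W(\tau)Q_\tau W(\tau)\preceq W(\tau)$, and $D_\tau(v)$ is bounded. By (7), the mean square of this expression is $O(\|W(\tau)\|)$, which tends to zero. □

**Corollary 1.** Consider the scalar system $dx=ax\,dt+\sum_lb_l(u_l\,dt+\sigma\,dw_l)$, with all $b_l\ne0$ and the disturbed inputs visible. Every compatible target has
$$\Delta=2\sigma^2\sum_l\Big(1-\frac{b_l^2}{\sum_kb_k^2}\Big)\operatorname{Ent}(h_l).$$

This value does not depend on $a$, on $T$, or on the distances between distinct values of $h_l$.

**Remark 1.** The laws (2) and (10) agree at $t=0$. The feedback law of [1, Theorem 2] updates the time and the state in (2), but keeps the prior means. In the setting of Theorem 1(a), its excess energy is
$$\sum_l(\beta_l^{-1}-1)\int_0^T\operatorname{Var}(Kh_l)\,dt,$$
which is infinite for $L\ge2$. Replacing the prior means by posterior means makes it finite and minimal.

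## IV. General target matrices

A *protocol* is a finite binary tree. Each internal node belongs to an agent, who sends a random bit whose law depends on the node and on that agent's choice. Each leaf carries an output, which must equal $H(\theta)$ with probability one for every $\theta$. If $\Pi$ denotes the leaf reached, the zero-error external information complexity [15], [18] is
$$\operatorname{IC}(H)=\inf I(\theta;\Pi),$$
the infimum being over all protocols.

Let $s=\max_ls_l$. Let $\kappa\le1$ be the least constant such that $MB_lB_l^\top M^\top\preceq\kappa\,MBB^\top M^\top$ for all $l$ and $t$.

**Theorem 2.** Under Assumptions 1 and 2, every target matrix satisfies
$$2\sigma^2\max\big\{\operatorname{IC}(H)-\operatorname{Ent}(H),\ (1-\kappa)\operatorname{IC}(H)\big\}\le\Delta\le2s^2\operatorname{IC}(H).\tag{22}$$
In particular, under Assumptions 1 and 3, $\Delta/(2\sigma^2)$ differs from $\operatorname{IC}(H)$ by at most the logarithm of the number of distinct entries of $H$.

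*Proof. Step 1: running a protocol through the plant.* Fix $f$ and a protocol. Delete the nodes of probability zero, and contract the nodes whose bit is almost surely constant. Let $I_l$ be the sum, over the nodes of agent $l$, of the probability of the node times the conditional mutual information between $\theta$ and its bit. By the chain rule, $\sum_lI_l=I(\theta;\Pi)$. We claim that
$$\Delta_f\le2\sum_ls_l^2I_l,\tag{23}$$
which implies the upper bound in (22).

Choose a unit vector $e$ for which $g=s_lG^+B_le$ is also a unit vector. If $v_l=s_l\alpha e$ and the other $v_k$ vanish, then the observed process $y=g^\top G^+Z$ satisfies $dy=\alpha\,dt+g^\top dw$. Agent $l$ thus has a scalar channel with unit noise, at energy $s_l^2\int\alpha^2dt$.

Give each level of the tree a time slot of length $\delta$, and measure $t$ and $y$ from the start of the slot. Suppose that the current node belongs to agent $l$ and sends 1 with probability $\mu_i$ when $\theta_l=i$. Let $\bar\mu\in(0,1)$ be the probability of 1 given the node. Choose $c$ so that an $N(0,\delta)$ variable exceeds $c$ with probability $\bar\mu$, and set
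$$\psi_i(y)=\frac{\mu_i}{\bar\mu}1_{\{y>c\}}+\frac{1-\mu_i}{1-\bar\mu}1_{\{y\le c\}},\qquad F_i(t,y)=E\,\psi_i\big(y+N(0,\delta-t)\big).$$
The agent applies the Föllmer drift $\alpha=\partial_y\ln F_i$ (see [19]) until a time $\delta'<\delta$, and zero for the rest of the slot. On $[0,\delta']$ this drift is bounded if $0<\mu_i<1$. Otherwise it is the logarithmic derivative of a Gaussian tail and has linear growth.

By Girsanov's theorem, the law of $y$ on $[0,\delta']$ has density $F_i(\delta',y(\delta'))$ with respect to Wiener measure. Write $E_0$ for expectation under that measure. By (F1) and Jensen's inequality,
$$E\int\alpha^2dt=2E_0[F_i\ln F_i]\le2\Big(\mu_i\ln\frac{\mu_i}{\bar\mu}+(1-\mu_i)\ln\frac{1-\mu_i}{1-\bar\mu}\Big).$$
Averaged over the law of $\theta_l$ given the node, the right side is twice the conditional mutual information at that node.

All agents read the bit $1_{\{y(\delta')>c\}}$. It equals 1 with probability $E_0[\psi_i(y(\delta))1_{\{y(\delta')>c\}}]$, which tends to $\mu_i$ as $\delta'\uparrow\delta$. The tree is finite, so the joint law of the choices and the bits tends to that of the protocol. The total energy is therefore at most $2\sum_ls_l^2I_l+o(1)$, and the output $H'$ is wrong with probability $o(1)$.

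Let $r$ be the depth of the tree. Use $v=0$ in unused slots and $v=K^fH'$ after time $r\delta$. The cost in (4) is at most
$$\Big[\Big(2\sum_ls_l^2I_l+o(1)\Big)^{1/2}+O(\sqrt\delta)\Big]^2+o(1).$$
Letting $\delta'\uparrow\delta$ and then $\delta\downarrow0$ proves (23).

*Step 2: a strategy reveals almost as much as a protocol.* We show that if $H$ can be guessed from $\mathcal Y_\tau$ with error at most $\varepsilon$, then
$$I(\theta;\mathcal Y_\tau)\ge\operatorname{IC}(H)-\omega(\varepsilon),\tag{24}$$
where $\omega(0+)=0$ and $\omega$ depends only on $N_1,\dots,N_L$. The concavity used here is due to Ma and Ishwar [16], [17]. Continuity of information complexity at zero error is proved for two-party protocols in [18].

For a product law $\pi$, let $\Phi(\pi)$ be the infimum of $I(\theta;\Pi)$ when $\theta\sim\pi$. Put
$$U(\pi)=\operatorname{Ent}(\pi)-\Phi(\pi)=\sup\operatorname{Ent}(\theta\mid\Pi)\in[0,\ln N].$$
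This function is concave in each factor $\pi_l$. Indeed, if $\pi_l=\lambda\pi_l'+(1-\lambda)\pi_l''$, agent $l$ can first send 1 with probability $\lambda\pi_l'(\theta_l)/\pi_l(\theta_l)$. The team then runs a nearly optimal protocol for the resulting posterior. Being bounded and separately concave, $U$ is locally Lipschitz in the relative interior of the product of simplices.

By (F3) and conditional independence,
$$d\pi_l(i)=\sigma^{-1}\pi_l(i)\big(v_l(i)-\hat v_l\big)\cdot d\nu_l .$$
The factors are thus martingales driven by independent Brownian motions. Stop them on leaving a compact subset of the interior, and mollify $U$, which preserves separate concavity. Only the diagonal blocks of the Hessian occur in Itô's formula, and these are negative semidefinite. Removing the mollification shows that the expectation of $U$ at the stopped posterior is at most $U(p)$, where $p$ is the prior.

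By (F1), each posterior path stays in the interior on $[0,\tau]$. Bounded convergence therefore removes the stopping. We obtain $EU(\pi_\tau)\le U(p)$, that is,
$$I(\theta;\mathcal Y_\tau)\ge\operatorname{IC}(H)-E\,\Phi(\pi_\tau).$$

It remains to bound the last term. Let $\eta(\pi)=\min_h\pi(H\ne h)$, attained at $h$, and let $S_l=\{i:\pi_l(i)>\eta^{1/L}\}$. Every point of $\prod_lS_l$ has probability greater than $\eta$, so $H=h$ on this set. Consider the protocol in which each agent says whether $\theta_l\in S_l$. If all say yes, the output is $h$. Otherwise all disclose their choices.

This protocol is always correct and has at most $N$ possible transcripts. The all-yes transcript has probability at least $1-\eta^{1/L}\sum_lN_l$. Hence $\Phi(\pi)\le\phi(\eta^{1/L}\sum_lN_l)$. Since $E\eta(\pi_\tau)\le\varepsilon$, Markov's inequality gives (24) with
$$\omega(\varepsilon)=\phi\Big(\varepsilon^{1/(2L)}\sum_lN_l\Big)+\sqrt\varepsilon\,\ln N.$$

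*Step 3: two bounds on the cost of this information.* Let $\mathsf P_\theta$ be the law of the observations on $[0,\tau]$ given $\theta$. Let $\mathsf P^h$ be their law when $Y$ has the deterministic drift $K(t)h$. A mixture minimizes the average relative entropy from its components, so (F1) gives
$$\frac{D_\tau(v)}{2\sigma^2}=E\,\mathrm{KL}\big(\mathsf P_\theta\,\|\,\mathsf P^{H(\theta)}\big)\ge I(\theta;\mathcal Y_\tau\mid H)\ge I(\theta;\mathcal Y_\tau)-\operatorname{Ent}(H).\tag{25}$$

For the second bound, put $H_l=E[H\mid\mathcal Y_t,\theta_l]$, $a^2=\operatorname{Var}_tv$ and $b^2=\operatorname{Var}_t(KH)$. Centered functions of different choices are orthogonal given $\mathcal Y_t$. Bessel's inequality therefore yields
$$\sum_l\operatorname{Var}_t(K_lH_l)\le\kappa\sum_l\operatorname{Var}_t(KH_l)\le\kappa b^2.$$
It follows that $\operatorname{Cov}_t(v,KH)=\sum_l\operatorname{Cov}_t(v_l,K_lH_l)\le\sqrt\kappa\,ab$, and hence $\operatorname{Var}_t(v-KH)\ge(1-\kappa)a^2$. By (F2),
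$$D_\tau(v)\ge2\sigma^2(1-\kappa)\,I(\theta;\mathcal Y_\tau).\tag{26}$$

For each $\tau$, take a strategy with $D_\tau(v)\le D_\tau^*+(T-\tau)$. These costs are bounded, by (5) and Step 1. The error (8) thus tends to zero as $\tau\uparrow T$. Now (5) and (24)–(26) prove the lower bound. □

**Remark 2.** For a compatible target, $\operatorname{IC}(H)=\sum_l\operatorname{Ent}(h_l)$. The choices are independent given a transcript, so their sum $H$ is determined only when every $h_l$ is, and announcing the $h_l$ suffices. If $\beta_l=1/L$ in Theorem 1(a), then $\kappa=1/L$ and the second lower bound in (22) is attained. Letting $L\to\infty$ shows that the constant 2 in the upper bound cannot be reduced.

**Remark 3.** The matrix $H^{\rm b}$ of Section II-A is the AND of two uniform bits. Its information complexity is $\ln2+\frac14$, the infinite-message sum-rate found in [16] for computing AND at both terminals. Here $\kappa=\frac12$, so
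$$\sigma^2\big(\ln2+\tfrac14\big)\le\Delta\le2\sigma^2\big(\ln2+\tfrac14\big).$$

**Remark 4.** In the same system, let the choices be uniform on $\{0,1\}^k$, and let the desired separation be $5(\theta_1\cdot\theta_2\bmod2)$. By orthogonality of the Hadamard matrix, a product set on which this target is constant has at most $2^k$ points. Hence $\operatorname{IC}(H)\ge k\ln2$. Sending $\theta_1$ and then the answer gives $\operatorname{IC}(H)\le(k+1)\ln2$. Therefore
$$k-1\le\frac{\Delta}{2\sigma^2\ln2}\le k+1 .$$
The excess cost grows without bound, although there are only two terminal states.

## V. Shared actuators

If the ranges of the $B_l$ overlap, the state does not show who applied an input. The lower bound of Theorem 2 grants the agents this knowledge. The next bound does not.

**Theorem 3.** Let Assumption 1 hold and let $G=\sigma B$ with $\sigma>0$, where $B$ may have any rank. Every target matrix satisfies
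$$\Delta\ge2\sum_l(s_l^2-\sigma^2)\operatorname{Ent}(H\mid\theta_{-l}).$$
For a compatible target,
$$2\sum_l(s_l^2-\sigma^2)\operatorname{Ent}(h_l)\le\Delta\le2\sum_ls_l^2\operatorname{Ent}(h_l).\tag{27}$$

*Proof.* The upper bound is (23) for the protocol in which each agent announces $h_l$.

Let $P=B^+B$ be the orthogonal projection onto $\operatorname{im}B^\top$. The filtration $\mathcal Z_t$ of $Z$ is that of $PY$, which is the output of a white Gaussian channel with input $Pv$. Put
$$\mathcal I=I(\theta;\mathcal Z_\tau),\qquad \mathcal I_l=I(\theta_l;\mathcal Z_\tau\mid\theta_{-l}).$$
Apply (F2) to this channel, first directly and then given $\theta_{-l}$. Since $\|P\iota_l\|=\sigma/s_l$, and conditioning reduces mean variance,
$$E\int_0^\tau\operatorname{Var}(Pv\mid\mathcal Z_t)\,dt=2\sigma^2\mathcal I,\qquad E\int_0^\tau\operatorname{Var}(v_l\mid\mathcal Z_t)\,dt\ge2s_l^2\mathcal I_l.$$
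Independence of the choices and the chain rule give $\mathcal I\le\sum_l\mathcal I_l$, as in the dependence balance argument of [20].

Because $PK=K$, we have $|v-KH|\ge|v-Pv|$. Hence
$$D_\tau(v)\ge E\int_0^\tau\Big[\sum_l\operatorname{Var}(v_l\mid\mathcal Z_t)-\operatorname{Var}(Pv\mid\mathcal Z_t)\Big]dt\ge2\sum_l(s_l^2-\sigma^2)\mathcal I_l.$$
The estimate $\tilde H_\tau$ is $\mathcal Z_\tau$-measurable, since $K^\top=K^\top P$. Proposition 3 therefore gives $\mathcal I_l\ge\operatorname{Ent}(H\mid\theta_{-l})-\phi(\varepsilon)$. Let $\tau\uparrow T$ along nearly optimal strategies, as in the proof of Theorem 2. □

**Remark 5.** For a scalar plant with $L$ equal gains in which only $x$ is observed, $s_l^2=L\sigma^2$. The two sides of (27) are then in the ratio $1-1/L$. In the rendezvous problem with only $x_1-x_2$ and its derivative observed, $s_l^2=2\sigma^2$, and $H^{\rm a}$ satisfies
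$$4\sigma^2\ln2\le\Delta\le8\sigma^2\ln2 .$$
Hiding the individual trajectories thus at least doubles the excess cost.

## VI. Conclusions

We have studied choice-based target realization with disturbances, signaling and joint controllability. For compatible targets, separately observable actuators with equal noise levels, and proportional Gramians, the open-loop formula of [1] becomes an optimal feedback law once it is evaluated at the current state and posterior. Its excess cost is the weighted entropy (9). For arbitrary targets, the excess cost is bounded on both sides in terms of information complexity, which gives a quantitative answer for noisy linear systems to the question raised in [2] and [3].

For incompatible targets, shared actuators, and nonproportional Gramians at a fixed noise level, we have proved bounds and have not determined the exact value in general. Correlated choices are not covered, since the proofs rely on independence.

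## References

[1] G. Guo, W. S. Wong, and Z. Liu, "Cooperative target realization in multi-agent systems allowing choice-based actions," arXiv:1207.0097, 2012.

[2] W. S. Wong, "Control communication complexity of distributed control systems," *SIAM J. Control Optim.*, vol. 48, pp. 1722–1742, 2009.

[3] W. S. Wong and J. Baillieul, "Control communication complexity of distributed actions," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[4] Z. Liu, W. S. Wong, and G. Guo, "Cooperative control of linear systems with choice actions," in *Proc. American Control Conference*, 2013.

[5] Z. Liu and W. S. Wong, "Control and signaling in distributed linear control systems allowing choices," in *Proc. American Control Conference*, 2014.

[6] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

[7] G. Chen and D. Gündüz, "The control plant as a communication channel: implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

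[8] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, pp. 131–147, 1968.

[9] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: a common information approach," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[10] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, 1985.

[11] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[12] T. T. Kadota, M. Zakai, and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Information Theory*, vol. 17, 1971.

[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I, II*, 2nd ed. Springer, 2001.

[15] A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao, "Informational complexity and the direct sum problem for simultaneous message complexity," in *Proc. FOCS*, 2001.

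[16] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Information Theory*, vol. 59, 2013.

[17] N. Ma and P. Ishwar, "Infinite-message interactive function computation in collocated networks," arXiv:1001.1763, 2010.

[18] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. STOC*, pp. 151–160, 2013.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[20] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Information Theory*, vol. 35, 1989.
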